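# Faster Algorithms and Lower Bounds for Inf-Projection Problems with a Bounded Inner Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many convex subproblems must be solved to find an $\epsilon$-stationary point of a non-convex inf-projection problem. If the inner function is $(\varrho,p)$-uniformly convex and the initial gap is $\Delta$, the best known bound is $O(K)$ with $K=\Delta/(\varrho\epsilon^p)$. We show that this bound is not optimal when the inner variable lies in a ball of radius $G$. The complexity is then $K^{1-\Theta(\epsilon/G)}$ up to logarithmic factors, so its exponent depends on the accuracy. The upper bound is attained by a stagewise method whose momentum weights follow a power law. In the other direction, for every $\epsilon<G$ we construct instances on which every randomized algorithm needs $\widetilde\Omega(K^{1-\epsilon/G})$ stages, even to get near a stationary point. As $\epsilon/G\to0$, the savings in the two exponents agree up to a factor $\pi$.

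## 1. Introduction

Yan et al. (2020) study the inf-projection problem
$$
\min_{x\in X}F(x):=g(x)+\min_y\{h(y)-\langle y,\ell(x)\rangle\}=g(x)-h^*(\ell(x)),\tag{1}
$$
where $h$ is $(\varrho,p)$-uniformly convex. We consider its difference-of-convex (DC) case with a possibly non-smooth $g$. For this case their analysis also assumes that $\operatorname{dom}(h)$ is bounded, which serves to control constants. We show that this assumption changes the exponent of the complexity.

By Lemma 1 below we may take $\ell(x)=x$. Let $G$ bound the norm on $\operatorname{dom}(h)$, let $\Delta$ bound the initial gap, and put
$$
v=\frac1{p-1},\qquad K=\frac{\Delta}{\varrho\epsilon^p},\qquad \eta=\frac\epsilon G .
$$
If $\eta\ge1$, any minimizer of $g$ over $X$ is $\epsilon$-stationary, so we assume $\eta<1$.

**Table 1.** Number of stages for finding a (nearly) $\epsilon$-stationary point, for fixed $p$. Here $\alpha_*(\eta)=\eta/\pi+O(\eta^3)$.

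| Method | Regime | Stages |
|---|---|---|
| St-SPG (Yan et al., 2020) | $\epsilon\to0$ | $O(\epsilon^{-2/v})$ |
| Proximal DC algorithm, $v$ known (Xu et al., 2019) | any $\eta$ | $O(K)=O(\epsilon^{-1-1/v})$ |
| St-FM (Section 3) | any $\eta$ | $O(K^{1/(1+\eta/5)})$ |
| St-FM (Section 3) | $\eta$ fixed | $K^{1/(1+\alpha_*(\eta))+o(1)}$ |
| Every algorithm (Section 4) | any $\eta$ | $\widetilde\Omega(K^{1-\eta})$ |

**Stagewise methods.** Each stage of St-SPG, or of the DC algorithm (DCA), solves one convex problem in $x$ and one in $y$. For $p=2$, Abbaszadehpeivasti et al. (2021) and Rotaru et al. (2024) refine the constant in the $O(K)$ bound for DCA. Abbaszadehpeivasti et al. (2021) and Gratton & Toint (2026) give examples on which DCA is as slow as gradient descent. Inertial variants exist (de Oliveira & Tcheou, 2019; You & Niu, 2021), but we know of none with a better worst-case order in this setting.

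**Lower bounds.** For general smooth non-convex functions, Carmon et al. (2020) prove that gradient descent is optimal. Their instance is a chain that reveals one coordinate per query. In its natural DC decomposition, each completed link adds a permanent term to the gradient of the concave part. A chain of length $T$ then needs $G\gtrsim\epsilon\sqrt T$, so it gives only a constant lower bound when $\eta$ is fixed.

This leaves the question we address: can a bounded inner domain reduce the number of stages, and by how much? **Our contributions** are as follows.

- First, we give a stagewise method with fractional momentum (St-FM) that needs $O(K^{1/(1+\eta/5)})$ stages. For every fixed $\eta$ this improves on $O(K)$ by a power of $K$.
- Second, we prove a lower bound of $\widetilde\Omega(K^{1-\eta})$. It holds for randomized algorithms that know $g$ completely, and for nearly stationary outputs.

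Several tools come from earlier work. Averaging convexity inequalities against a positive kernel is the multiplier technique of Zames & Falb (1968), used in optimization by Lessard et al. (2016). Momentum with long memory appears in other settings in Orvieto et al. (2019) and Yarotsky (2025). Hiding a chain at a random position in high dimension follows Carmon et al. (2020).

## 2. Preliminaries

Norms are Euclidean, and $N_X(x)$ is the normal cone of $X$ at $x$. A vector $w$ is a *feasible direction* of a convex set at $x$ if $x+tw$ lies in the set for small $t>0$. A convex function $h$ is $(\varrho,p)$-uniformly convex, with $p\ge2$, if
$$
h(y')\ge h(y)+\langle s,y'-y\rangle+\tfrac\varrho2\|y'-y\|^p\quad\text{for all }y,y'\text{ and }s\in\partial h(y).
$$

**Assumption 1.**

(i) $X\subset\mathbb R^d$ is compact and convex, $g:\mathbb R^d\to\mathbb R$ is convex, and $\ell(x)=x$.

(ii) $h$ is proper, closed and $(\varrho,p)$-uniformly convex, and $\|y\|\le G$ on $\operatorname{dom}(h)$.

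(iii) A point $x_{\rm in}\in X$ with $F(x_{\rm in})-\min_XF\le\Delta$ is given.

The inner minimizer $y^*(x)=\nabla h^*(x)$ is unique, and $h^*$ is $G$-Lipschitz. We prescribe no bound on the diameter of $X$ or on the subgradients of $h$.

**Definition 1.** A point $x\in X$ is *$\epsilon$-stationary* if $\operatorname{dist}(y^*(x),\partial g(x)+N_X(x))\le\epsilon$. It is *nearly $\epsilon$-stationary* if it lies within $O(\epsilon)$ of such a point.

A *stage* consists of one step of each of the following kinds.

- An **$x$-step** returns a minimizer over $X$ of $g(x)-\langle y,x\rangle+\frac\gamma2\|x-c\|^2$, for chosen $y$, $c$ and $\gamma\ge0$.
- A **$y$-step** returns the minimizer and minimum value of $h(y)-\langle x,y\rangle+\frac\mu2\|y-y'\|^2$, for chosen $x\in X$, $\|y'\|\le G$ and $\mu\in[0,\bar\mu]$. The cap $\bar\mu$ is arbitrary but independent of the dimension.

These are the two subproblems of St-SPG, solved exactly. With $\mu=0$, a $y$-step is a first-order oracle for $h^*$. The next lemma covers nonlinear $\ell$.

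**Lemma 1.** *Let $h$ be proper, closed and $(\varrho,p)$-uniformly convex with $\operatorname{dom}(h)\subset\{y\in\mathbb R^m_+:\|y\|\le D_y\}$. Let $\ell$ be componentwise convex, $G_\ell$-Lipschitz and $L_\ell$-smooth on $\mathbb R^d$. Then $h^*\circ\ell=\tilde h^*$, where $\tilde h$ satisfies Assumption 1(ii) with radius $D_yG_\ell$, exponent $p$ and modulus $\frac{2v}{1+v}L^{-1/v}$, for*
$$L=\varrho^{-v}G_\ell^{1+v}+D_y(2G_\ell)^{1-v}L_\ell^v.$$

## 3. A Stagewise Method with Fractional Momentum

Our method shifts the proximal center by a weighted sum of all past steps. For $\alpha\in(0,1/4]$ and an integer $M\ge1$, define the weights by
$$
1-\sum_{i\ge1}q_iz^i=(1-\rho z)^\alpha,\qquad \rho=1-1/M .
$$
Explicitly, $q_i=\frac\alpha i\rho^i\prod_{j=1}^{i-1}(1-\alpha/j)$. Hence the weights are non-negative and non-increasing, and
$$
q_i\le\alpha i^{-1-\alpha}\rho^i,\qquad \theta:=1-\sum_iq_i=M^{-\alpha}.\tag{2}
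$$

> **Algorithm 1: St-FM$(\alpha,M,\gamma,N)$**
>
> 1. Set $y_{-1}=y^*(x_{\rm in})$, $\;x_0\in\arg\min_{x\in X}\{g(x)-\langle y_{-1},x\rangle\}$ and $y_0=y^*(x_0)$.
> 2. For $n=1,\dots,N$:
>    - $c_n=x_{n-1}+\sum_{i=1}^{n-1}q_i(x_{n-i}-x_{n-i-1})$
>    - $x_n=\arg\min_{x\in X}\{g(x)-\langle y_{n-1},x\rangle+\frac\gamma2\|x-c_n\|^2\}$
>    - $y_n=y^*(x_n)$ and $r_n=\gamma(x_n-c_n)$
> 3. Output the $x_n$, $1\le n\le N$, with the smallest $\|r_n\|+\|y_n-y_{n-1}\|$.

Since $y_{n-1}-r_n\in\partial g(x_n)+N_X(x_n)$, the quantity in line 3 bounds the stationarity measure at $x_n$.

The analysis has three steps. Lemma 2 compares all pairs of iterates, which replaces the gap $\Delta$ by $\theta\Delta$ at the price of a cross term. Lemma 3 shows that this cross term carries a factor of order $\alpha$. Proposition 1 combines the two.

Extend the sequences to $\mathbb Z$ by setting $x_n=x_0$ and $y_n=y_{-1}$ for $n<0$, and $(x_n,y_n)=(x_N,y_N)$ for $n>N$. Put
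$$
s_n=x_n-x_{n-1},\qquad (Qs)_n=\sum_{i\ge1}q_is_{n-i},\qquad (Q^*s)_n=\sum_{i\ge1}q_is_{n+i}.
$$
Then $r=\gamma(I-Q)s$ extends $r_1,\dots,r_N$ and vanishes for $n\le0$. Let $w=(Q-Q^*)s$. Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$.

**Lemma 2.** *Under Assumption 1,*
$$
\langle s,(I-Q)r\rangle+\frac\varrho2\sum_{n=1}^N\|y_n-y_{n-1}\|^p\le\theta\Delta+G\sum_{n\in\mathbb Z}\|w_n\| .
$$

**Lemma 3.** *If $N=J^2M$ for a positive integer $J$, then*
$$
\gamma\langle s,(I-Q)r\rangle\ge\cos(\pi\alpha)\|r\|^2,\qquad
\gamma\sum_n\|w_n\|\le2\Big(1+\frac2J\Big)\sin\Big(\frac{\pi\alpha}2\Big)\sqrt N\,\|r\| .
$$

Write $\chi(\alpha)=2\sin(\pi\alpha/2)/\cos(\pi\alpha)$.

**Proposition 1.** *Under Assumption 1, with $N=J^2M$,*
$$
\frac1N\sum_{n=1}^N\Big(\|r_n\|^2+\gamma\varrho\|y_n-y_{n-1}\|^p\Big)\le\Big(1+\frac2J\Big)^2\chi(\alpha)^2G^2+\frac{3\gamma\Delta}{J^2M^{1+\alpha}} .
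$$

The last term decays like $N^{-1-\alpha}$ instead of $N^{-1}$. The first is an error floor of about $(\pi\alpha G)^2$. Keeping this floor below $\epsilon^2$ gives the upper bound.

**Theorem 1.** *Suppose Assumption 1 holds and $\chi(\alpha)\le(1-\nu)\eta$ for some $\nu\in(0,1)$. Set*
$$
\gamma=\frac{\epsilon^2}{\varrho(\nu\epsilon/2)^p},\qquad M=\Big\lceil\big((2/\nu)^pK\big)^{1/(1+\alpha)}\Big\rceil,\qquad N=\lceil8/\nu\rceil^2M .
$$
*Then St-FM returns an $\epsilon$-stationary point within $N+2$ stages. The choice $\alpha=\eta/5$, $\nu=1/5$ is admissible for all $\eta\in(0,1)$.*

## 4. A Lower Bound for Randomized Algorithms

We build a chain of $T$ blocks in which a $y$-step reveals at most one new block. The difficulty is that the gradient contributions of all completed blocks must fit in a ball of radius $G$.

To achieve this, each block passes through levels at which its contribution $u_j$ becomes shorter. Until the last level, roughly a fraction $\beta>\eta$ of that contribution is a feasible descent direction, which rules out stationary points. Dividing $\|u_j\|^2$ by $T$ multiplies the decrease of $F$ in the block by $T^{\beta/(1-\beta)}$. The total gap therefore scales as $T^{1/(1-\beta)}$.

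**Parameters.** Let
$$
K_G=\frac{\Delta}{\varrho(2G)^p}=\Big(\frac\eta2\Big)^pK,\qquad T=\Big\lfloor\frac{K_G^{1-\eta}}{100(\ln K_G)^\eta}\Big\rfloor,\tag{3}
$$
and assume $K_G\ge3$ and $T\ge1$. Then $\beta:=\eta+1/\ln K_G$ is less than $1$. Put
$$
\zeta=1-\frac\eta\beta,\qquad\omega=\frac\beta{1+\beta},\qquad\delta=\sqrt{\frac{1-\beta}{1+\beta}},\qquad b=\frac{\varrho(2G)^p}{1-\beta}.
$$
For $\tau>1$, let
$$
\kappa=\frac{(1-\tau^{-\omega})^2}{(1-\tau^{-1})(\tau^{1-2\omega}-1)},\qquad \beta_\tau^2=\min\Big\{\beta^2,\frac\kappa{1+\kappa}\Big\}.
$$
As $\tau\downarrow1$ we have $\kappa\to\omega^2/(1-2\omega)=\beta^2/(1-\beta^2)$, and so $\beta_\tau\to\beta$. We can therefore fix $\tau\in(1,2]$ with
$$
\beta_\tau^2(1-\zeta/2)>\beta^2(1-\zeta),\qquad \sqrt{2+\kappa}\le\frac2{1-\beta}.\tag{4}
$$
Let $V_0=3b/\delta^2$ and $A_0=V_0^2/(2G)^2$, and define
$$
V_j=\tau^{\omega j}V_0,\qquad A_j=\tau^jA_0,\qquad W_j=V_j/\sqrt{A_j}.
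$$
The $W_j$ decrease geometrically from $W_0=2G$. Let $k\ge1$ be the least integer with $W_k^2\le\zeta G^2/T$. Put $a_0=\sqrt{A_0}$ and $a_j=\sqrt{A_j-A_{j-1}}$ for $j\ge1$.

**One block.** In $\mathbb R^{k+2}$, with orthonormal basis $e_*,e_0,\dots,e_k$, define
$$
C=\Big\{x:\ 1\ge\frac{x_0}{a_0}\ge\frac{x_1}{a_1}\ge\dots\ge\frac{x_k}{a_k}\ge0,\ \ x_*=\delta x_0\Big\},
$$
$$
u_j=\frac{V_j}{A_j}\sum_{i=0}^ja_ie_i+\sum_{i=j+1}^k\frac{V_i-V_{i-1}}{a_i}e_i\quad(0\le j\le k),\qquad u_{-1}=u_0-\delta W_0e_* .
$$
The levels carry rewards $b_{-1}=b$ and $b_j=-2b$ for $j\ge0$. For $x\in C$, let $S(x)$ be the largest $j\ge0$ with $x_j=a_j$, and let $S(x)=-1$ if there is none.

**Lemma 4.** *Let $x\in C$.*

*(i) $\langle u_j,u_l\rangle=\|u_{\max(j,l)}\|^2$ for all $j,l$, and $\sqrt{2+\kappa}\,W_0\ge\|u_{-1}\|>\|u_0\|>\dots>\|u_k\|>0$. In particular, the $u_j$ are linearly independent.*

*(ii) The value $\langle u_j,x\rangle+b_j$ is at most $V_k$ for every $j$, and it is the same for all $j\le S(x)$. Also $\langle u_{-1},x\rangle\ge0$.*

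*(iii) Let $y=\sum_{j\ge S(x)}\lambda_ju_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Then $C$ has a feasible direction $w$ at $x$ with*
$$\langle y,w\rangle\ge\|w\|^2\ge\beta_\tau^2(\|y\|^2-W_k^2).$$

**The chain.** Blocks $1,\dots,T$ are as above. Block $T+1$ is one-dimensional. Its feasible set is $[0,\bar a]$ with $\bar a=\Delta/(8G)$, and it has only level $-1$, with vector $W_0$ and reward $b$.

Consider weights $\lambda_{t,j}\ge0$. Write $\sigma_t=\sum_{j\ge0}\lambda_{t,j}$, with $\sigma_0=1$ and $\sigma_{T+1}=0$. Let $y=(y_1,\dots,y_{T+1})$ with $y_t=\sum_j\lambda_{t,j}u_j$. The domain of $h$ consists of the $y$ satisfying
$$
\lambda_{t,-1}+\sigma_t\le1,\qquad\lambda_{t,-1}\le\sigma_{t-1}\quad(1\le t\le T+1),\qquad\|y\|\le G,\tag{5}
$$
and on this domain
$$
h(y)=\frac\varrho2(2G)^{p-2}\|y\|^2-\sum_{t,j}b_j\lambda_{t,j}.
$$
By Lemma 4(i), $\lambda$ is a linear function of $y$.

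To hide the chain, let the ambient space contain $D$ orthogonal copies of each block. Place $y_t$ in a *hidden copy* $i_t\in\{1,\dots,D\}$, and require $y$ to vanish on all other copies. We write $x_t$ for the component of $x$ in the hidden copy of block $t$.

Let $\mathcal C$ be the product of the feasible sets of all copies, and let $R_0^2=T\max_{x\in C}\|x\|^2+\bar a^2$. Finally, set
$$
g(x)=2G\operatorname{dist}(x,\mathcal C),\qquad X=\{x:\|x\|^2\le R^2:=2R_0^2/\zeta\},\qquad x_{\rm in}=0 .
$$
Neither $g$ nor $X$ depends on the hidden indices.

The next three lemmas show that the instance is admissible, that its stationary points lie at the end of the chain, and that a $y$-step reveals at most one block.

**Lemma 5.** *The instance satisfies Assumption 1.*

**Lemma 6.** *Every $\epsilon$-stationary point has $x_{T+1}=\bar a$.*

**Lemma 7.** *Let $h_n$ be the restriction of $h$ to $\{y:y_t=0\text{ for }t>n\}$, where $1\le n\le T$, and let $\xi=b/(4\|u_{-1}\|)$. Suppose a query $(x,y',\mu)$ satisfies $\|(x+\mu y')_t\|\le\xi$ for all $t\ge n$. Then the $y$-step has the same answer for $h$ as for $h_n$.*

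**Theorem 2.** *Let $p\ge2$ and $0<\epsilon<G$, and suppose $K_G\ge3$ and $T\ge1$ in (3). Consider any randomized algorithm that knows $g$ and $X$ and makes at most $T$ $y$-steps. There is an instance satisfying Assumption 1, with $g$ being $2G$-Lipschitz and $X$ a ball, on which the following holds with probability at least $9/10$: the output lies at distance at least $\Delta/(16G)$ from every $\epsilon$-stationary point.*

Let $\mathcal N$ be the least number of stages with which some algorithm finds an $\epsilon$-stationary point, with probability at least $1/2$, on all instances satisfying Assumption 1.

**Corollary 1.** *For fixed $p$ and $\eta\in(0,1)$, as $K\to\infty$,*
$$
K^{1-\eta-o(1)}\le\mathcal N\le K^{1/(1+\alpha_*(\eta))+o(1)},\qquad \alpha_*(\eta)=\frac2\pi\arcsin\frac{\eta}{1+\sqrt{1+2\eta^2}} .
$$

**Corollary 2.** *For each $p$ there are $c_p,C_p>0$ such that, for all sufficiently large $K$ and all $\eta\in(0,1)$,*
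$$
\Big\lfloor\frac{c_pK^{1-\eta}}{(\ln K)^{p+1}}\Big\rfloor\le\mathcal N\le C_pK^{1/(1+\eta/5)} .
$$

**Remark.** Suppose $G,\Delta,\varrho,p$ are fixed and $\epsilon\to0$. Then $K^\eta\to1$, and $\mathcal N=\widetilde\Theta(\epsilon^{-1-1/v})$. By the distance guarantee in Theorem 2, the same holds for nearly stationary points. On our class, the $O(\epsilon^{-2/v})$ stages of St-SPG can thus be reduced to this order and no further, even without noise.

## 5. Application to Variance Regularization

The motivating problem of Yan et al. (2020) is
$$
\min_{x\in X}\ \bar l(x)+\frac\lambda{2n}\sum_{i=1}^nl_i(x)^2-\frac\lambda2\bar l(x)^2,\qquad \bar l=\frac1n\sum_{i=1}^nl_i .
$$
Suppose the losses are non-negative, convex, $G_l$-Lipschitz and $L_l$-smooth on $\mathbb R^d$, and that $\bar l\le B$ on the compact convex set $X$. This is problem (1) with $\ell=\bar l$ and $h(y)=y^2/(2\lambda)$ on $[0,\lambda B]$.

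Lemma 1 gives $G=\lambda BG_l$ and $L=\lambda(G_l^2+BL_l)$. For $\epsilon<G$, Theorem 1 then bounds the number of stages by
$$
O\Big(1+(L\Delta/\epsilon^2)^{1/(1+\epsilon/(5\lambda BG_l))}\Big).
$$
A smaller regularization weight therefore improves the exponent of this bound as well as its base.

## 6. Conclusion

With a bounded inner domain, the stage complexity of DC inf-projection problems is $K^{1-\Theta(\epsilon/G)}$ up to logarithmic factors. The gain over the classical bound is asymptotic, and it is significant when $\ln K$ is large compared with $G/\epsilon$.

We have not determined the exact exponent. For small $\eta$ it lies between $1-\eta$ and $1-\eta/\pi+O(\eta^2)$. Our upper bound also counts exactly solved subproblems, and we make no claim about the total number of stochastic gradients.

## A. Proofs in Sections 2 and 3

### A.1. Proof of Lemma 1

We use Lemma 1 of Yan et al. (2020), which has two parts. The conjugate of a $(\varrho,p)$-uniformly convex function has a $(\varrho^{-v},v)$-Hölder gradient. The conjugate of a convex function with an $(L,v)$-Hölder gradient is $(\frac{2v}{1+v}L^{-1/v},1+1/v)$-uniformly convex.

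The function $\varphi=h^*\circ\ell$ is a supremum of convex functions, so it is convex. Its gradient $\nabla\ell(x)^\top\nabla h^*(\ell(x))$ has norm at most $D_yG_\ell$. With $t=\|x-x'\|$,
$$
\|\nabla\varphi(x)-\nabla\varphi(x')\|\le G_\ell\varrho^{-v}(G_\ell t)^v+D_y\min\{2G_\ell,L_\ell t\}\le Lt^v .
$$
Take $\tilde h=\varphi^*$. ∎

### A.2. Proof of Lemma 2

For every $n\le N$, including $n\le0$, we have $y_{n-1}-r_n\in\partial g(x_n)+N_X(x_n)$. Hence
$$
g(x)\ge g(x_n)+\langle y_{n-1}-r_n,x-x_n\rangle\quad\text{for all }x\in X.\tag{6}
$$
Taking $n=0$ and $x=x_{\rm in}$, and using the convexity of $h^*$, gives $F(x_0)\le F(x_{\rm in})$. So $\Gamma:=F(x_0)-F(x_N)\le\Delta$.

*Consecutive iterates.* Let $1\le n\le N$. The Fenchel–Young equality and $x_n\in\partial h(y_n)$ give
$$
\begin{aligned}
h^*(x_n)-h^*(x_{n-1})-\langle y_{n-1},s_n\rangle&=h(y_{n-1})-h(y_n)-\langle x_n,y_{n-1}-y_n\rangle\\
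&\ge\tfrac\varrho2\|y_n-y_{n-1}\|^p .
\end{aligned}
$$
Add (6) at $x=x_{n-1}$ and sum over $n$:
$$
\langle r,s\rangle+\frac\varrho2\sum_{n=1}^N\|y_n-y_{n-1}\|^p\le\Gamma .\tag{7}
$$

*Distant iterates.* For all $a\in\mathbb Z$ and $t\ge1$,
$$
F(x_a)-F(x_{a+t})\le\langle y_{a+t}-y_{a-1}+r_a,\ x_{a+t}-x_a\rangle .
$$
Indeed, both sides vanish if $a\ge N$ or $a+t\le0$. Otherwise the inequality follows from (6) with $n=a$ and the gradient inequality for $h^*$ at $x_{a+t}$.

Summing over $a$ and expanding $x_{a+t}-x_a$ into steps gives
$$
t\Gamma\le\sum_n\Big\langle s_n,\sum_{i=1}^t(y_{n+i-1}-y_{n-i-1}+r_{n-i})\Big\rangle .
$$
Multiply by $q_t-q_{t+1}\ge0$ and sum over $t$. All sums converge absolutely, since $s$ has finite support, $y$ and $r$ are bounded, and $q$ decays exponentially. We obtain
$$
(1-\theta)\Gamma\le\langle s,Qr\rangle+\sum_n\langle w_n,y_{n-1}\rangle .
$$
Combine this with (7), $\theta\Gamma\le\theta\Delta$ and $\|y_n\|\le G$. ∎

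### A.3. Proof of Lemma 3

The operator $I-Q$ has Fourier symbol $A(\phi)=(1-\rho e^{-i\phi})^\alpha$. Since $\operatorname{Re}(1-\rho e^{-i\phi})\ge1/M$, we have $|\arg A|\le\pi\alpha/2$ and $|A|\ge\theta$. Therefore
$$
\operatorname{Re}(A^2)\ge\cos(\pi\alpha)|A|^2,\qquad|\bar A-A|\le2\sin(\pi\alpha/2)|A| .
$$
Parseval's identity now gives the first claim, as well as
$$
\gamma\|w\|\le2\sin(\pi\alpha/2)\|r\|,\qquad\gamma\theta\|s\|\le\|r\| .
$$

Let $\mathcal I=\{1-JM,\dots,N+JM\}$, which has $N(1+2/J)$ elements. By Cauchy–Schwarz,
$$
\gamma\sum_{n\in\mathcal I}\|w_n\|\le2(1+1/J)\sin(\pi\alpha/2)\sqrt N\|r\| .
$$
By (2), $\sum_{i>JM}q_i\le\alpha(JM)^{-1-\alpha}M\le\alpha\theta/J$. As $s$ is supported on $\{1,\dots,N\}$,
$$
\gamma\sum_{n\notin\mathcal I}\|w_n\|\le\frac{2\gamma\alpha\theta}J\sum_n\|s_n\|\le\frac{2\alpha}J\sqrt N\|r\| .
$$
Add the two bounds and use $\alpha\le\sin(\pi\alpha/2)$. ∎

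### A.4. Proof of Proposition 1

Let $U=\|r\|/\sqrt N$, $\;E=\frac{\gamma\varrho}N\sum_{n=1}^N\|y_n-y_{n-1}\|^p$ and $H=(1+2/J)\chi(\alpha)G$. Lemmas 2 and 3 give
$$
\cos(\pi\alpha)U^2+\frac E2\le\frac{\gamma\theta\Delta}N+\cos(\pi\alpha)HU .
$$
Using $HU\le(H^2+U^2)/2$ and $2/3\le\cos(\pi\alpha)\le1$, we get $U^2+E\le H^2+3\gamma\theta\Delta/N$. ∎

### A.5. Proof of Theorem 1

Take $J=\lceil8/\nu\rceil$. Then $H\le(1+\nu/4)(1-\nu)\epsilon\le(1-3\nu/4)\epsilon$. Since $\gamma\Delta=(2/\nu)^pK\epsilon^2$, the last term in Proposition 1 is at most $3\nu^2\epsilon^2/64$. Moreover,
$$(1-\nu/2)^2-(1-3\nu/4)^2\ge3\nu/16 .$$
So some $n$ satisfies
$$
\|r_n\|^2+\gamma\varrho\|y_n-y_{n-1}\|^p\le(1-\nu/2)^2\epsilon^2 .
$$
For this $n$, $\|r_n\|\le(1-\nu/2)\epsilon$ and $\|y_n-y_{n-1}\|\le\nu\epsilon/2$. The output is therefore $\epsilon$-stationary.

Finally, $\chi(\eta/5)\le\pi\eta/(5\cos(\pi/5))<4\eta/5$. ∎

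## B. Proofs in Section 4

### B.1. Proof of Lemma 4

The set $C$ is the simplex with vertices $0$ and $c_l=\delta a_0e_*+\sum_{i=0}^la_ie_i$ for $0\le l\le k$. Using $\sum_{i\le j}a_i^2=A_j$ and $\delta^2W_0a_0=3b$, we find
$$
\langle u_j,c_l\rangle=\begin{cases}V_l-3b,&j=-1,\\ V_l,&0\le j\le l,\\ V_jA_l/A_j,&j>l.\end{cases}\tag{8}
$$

**(i)** The definition of $\kappa$ gives $(V_i-V_{i-1})^2/a_i^2=\kappa(W_{i-1}^2-W_i^2)$. For $0\le j\le l$, (8) then yields
$$
\langle u_j,u_l\rangle=\frac{V_l}{A_l}V_l+\sum_{i>l}\frac{(V_i-V_{i-1})^2}{a_i^2}=(1+\kappa)W_l^2-\kappa W_k^2 .\tag{9}
$$
This is positive, independent of $j$, and strictly decreasing in $l$. The claims for $u_{-1}$ follow because $e_*$ is orthogonal to $u_0,\dots,u_k$ and $0<\delta<1$.

The vectors $u_j-u_{j+1}$, for $-1\le j<k$, together with $u_k$ are non-zero and pairwise orthogonal. This gives linear independence.

**(ii)** The two inequalities follow from (8) and $V_0\ge3b$ by checking the vertices of $C$. If $S=S(x)\ge0$, then $x$ is a convex combination of $c_S,\dots,c_k$. For $j\le S\le l$ we have $\langle u_j,c_l\rangle+b_j=V_l-2b$, which does not depend on $j$.

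**(iii)** For each $j$, the sequence $(u_j)_i/a_i$, $0\le i\le k$, is positive and non-increasing. This is because its values are successive chord slopes of the increasing concave function $A\mapsto V_0(A/A_0)^\omega$, starting from $A=0$. Hence $y_i/a_i$ is non-negative and non-increasing.

*Case $S=S(x)\ge0$.* Let $w=\sum_{i>S}y_ie_i$. This direction is feasible, by the monotonicity just noted and because $x_i<a_i$ for $i>S$. Also $\langle y,w\rangle=\|w\|^2$.

Put $Z=\sum_j\lambda_jW_j^2/W_S$. Since $V_j\ge V_S$ for $j\ge S$,
$$
\|y-w\|=\sqrt{A_S}\sum_j\lambda_j\frac{V_j}{A_j}=\frac{V_S}{W_S}\sum_j\lambda_j\frac{W_j^2}{V_j}\le Z .
$$
For $j,l\ge S$ we have $W_{\max(j,l)}^2\ge W_j^2W_l^2/W_S^2$. So (9) gives $\|y\|^2\ge(1+\kappa)Z^2-\kappa W_k^2$. Therefore
$$
\|w\|^2\ge\|y\|^2-Z^2\ge\frac\kappa{1+\kappa}(\|y\|^2-W_k^2).
$$

*Case $S(x)=-1$.* Let $\tilde y=\sum_{i=0}^ky_ie_i$ and $w'=\tilde y+\delta y_0e_*$. This direction is feasible because $x_0<a_0$. Since $y_0\ge\lambda_{-1}W_0$, we have $|y_*|=\delta W_0\lambda_{-1}\le\delta y_0$. Thus
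$$
\|y\|^2\le\|w'\|^2\le(1+\delta^2)\|\tilde y\|^2,\qquad\langle y,w'\rangle\ge(1-\delta^2)\|\tilde y\|^2\ge\beta\|w'\|^2,
$$
where we used $\beta=(1-\delta^2)/(1+\delta^2)$. Take $w=\beta w'$. ∎

### B.2. Proof of Lemma 5

The domain of $h$ is compact and convex, contains $0$, and lies in the ball of radius $G$. On it, $h$ is strongly convex with modulus $\varrho(2G)^{p-2}$. Since $\|y-y'\|\le2G$ there, $h$ is $(\varrho,p)$-uniformly convex.

We next show that $TV_k\le\Delta/2$. The minimality of $k$ and $\tau\le2$ give $W_0^2/W_k^2\le8T/\zeta$. Hence
$$
V_k=V_0(W_0^2/W_k^2)^{\beta/(1-\beta)}\le V_0(8T/\zeta)^{\beta/(1-\beta)} .
$$
So it suffices that $T\le(\zeta/8)^\beta(\Delta/(2V_0))^{1-\beta}$.

Write $\Lambda=\ln K_G$. Then $\zeta\ge1/\Lambda$ and $\Delta/(2V_0)\ge(1-\beta)^2K_G/12$. Apply $z^z\ge e^{-1/e}$ at $z=1/\Lambda$ and at $z=1-\beta$, and note that $K_G^{1-\beta}=K_G^{1-\eta}/e$. This gives
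$$
\Big(\frac\zeta8\Big)^\beta\Big(\frac\Delta{2V_0}\Big)^{1-\beta}\ge\frac{K_G^{1-\eta}}{12e^{1+3/e}\Lambda^\eta}\ge T,
$$
because $12e^{1+3/e}<100$.

In particular, $b\le V_0/3\le\Delta/6$. For $x\in\mathcal C$, Lemma 4(ii) gives
$$h^*(x)\le TV_k+2G\bar a+b\le\Delta .$$
As $h^*$ is $G$-Lipschitz and $g=2G\operatorname{dist}(\cdot,\mathcal C)$, we have $F\ge-\Delta$ everywhere. Finally, $F(0)=-h^*(0)\le h(0)=0$. ∎

### B.3. Proof of Lemma 6

Fix $x\in X$, let $y=y^*(x)$, and let $z\in\partial g(x)+N_X(x)$.

Suppose first that $x\notin\mathcal C$. Then $z=2Gn+cx$ with $c\ge0$, where $n$ is the unit vector pointing to $x$ from its projection on $\mathcal C$. Since $0\in\mathcal C$, we have $\langle n,x\rangle\ge0$. So $\|z\|\ge2G$ and $\|y-z\|\ge G>\epsilon$.

Now let $x\in\mathcal C$ with $x_{T+1}<\bar a$. Let $\lambda$ be the weights of $y$. They maximize $\langle x,y\rangle-h(y)$ subject to (5).

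*Step 1: $\lambda_{t,j}=0$ whenever $t\le T$ and $j<S(x_t)$.* Otherwise, move the weight $\lambda_{t,j}$ to level $S(x_t)$. The linear constraints in (5) remain valid. By Lemma 4(ii), the linear part of the objective is unchanged. By Lemma 4(i),
$$\|y_t\|^2=\sum_{i,l}\lambda_{t,i}\lambda_{t,l}\|u_{\max(i,l)}\|^2$$
strictly decreases. The new weights are thus feasible and strictly better, a contradiction.

*Step 2: $\|y\|=G$.* Suppose $\|y\|<G$. Let $t\le T+1$ be the first index with $\sigma_t<1/2$, so that $\sigma_{t-1}\ge1/2$. If $\lambda_{t,-1}<1/2$, this weight can be increased without violating (5). By Lemma 4 and (4), the objective then grows at rate at least
$$
b-\varrho(2G)^{p-2}\|y\|\sqrt{2+\kappa}\,W_0>0,
$$
which contradicts optimality. So $\lambda_{t,-1}\ge1/2$. All inner products $\langle u_j,u_l\rangle$ are positive, so $\|y_t\|\ge\lambda_{t,-1}W_0\ge G$. This contradicts $\|y\|<G$.

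*Step 3: a descent direction.* By Step 1, Lemma 4(iii) supplies a direction $w_t$ for each $t\le T$. Put $w_{T+1}=y_{T+1}$, which is feasible because $x_{T+1}<\bar a$. Put $w=0$ outside the hidden copies. Then $w$ is a feasible direction of $\mathcal C$, and by Step 2,
$$
\langle y,w\rangle\ge\|w\|^2\ge\beta_\tau^2(G^2-TW_k^2)\ge\beta_\tau^2(1-\zeta)G^2 .
$$

If $\|x\|<R$, let $\tilde w=w$. If $\|x\|=R$, let $x^o$ be the part of $x$ outside the hidden copies, and set
$$
\tilde w=w-\frac{R_0\|w\|}{\|x^o\|^2}x^o .
$$
The hidden part of $x$ has norm at most $R_0$, so $\|x^o\|^2\ge R^2-R_0^2$ and $\langle x,\tilde w\rangle\le0$. The direction $\tilde w$ is still feasible for $\mathcal C$, because every factor of $\mathcal C$ contains $0$.

In both cases, using $\partial g(x)\subset N_{\mathcal C}(x)$, we have
$$
\langle z,\tilde w\rangle\le0,\qquad\langle y,\tilde w\rangle=\langle y,w\rangle,\qquad\|\tilde w\|^2\le\frac{\|w\|^2}{1-\zeta/2}.
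$$
By (4), it follows that
$$
\|y-z\|\ge\frac{\langle y,w\rangle}{\|\tilde w\|}\ge\beta_\tau\sqrt{(1-\zeta)(1-\zeta/2)}\,G>\beta(1-\zeta)G=\epsilon .\qquad∎
$$

### B.4. Proof of Lemma 7

Let $\bar x=x+\mu y'$. Up to a constant, the $y$-step minimizes $h(y)-\langle\bar x,y\rangle+\frac\mu2\|y\|^2$.

Take the optimal weights. Set to zero all $\lambda_{t,j}$ with $t\ge n$ and $j\ge0$, and all $\lambda_{t,-1}$ with $t>n$. The linear constraints in (5) remain valid. The norm $\|y\|$ does not increase, because all $\langle u_j,u_l\rangle$ are positive.

For $t\ge n$ we have $|\langle u_j,\bar x_t\rangle|\le b/4$. Since $\lambda_{t+1,-1}\le\sigma_t$, the objective decreases by at least
$$
\sum_{t=n}^T\Big(\frac{7b}4\sigma_t-\frac{5b}4\lambda_{t+1,-1}\Big)\ge\frac b2\sum_{t=n}^T\sigma_t .
$$
Optimality forces $\sigma_t=0$ for $t\ge n$, and then (5) gives $y_t=0$ for $t>n$. So the minimizer lies in $\operatorname{dom}(h_n)$. ∎

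### B.5. Proof of Theorem 2

Draw $i_1,\dots,i_{T+1}$ independently and uniformly. We may assume that the output $\hat x$ lies in $X$, since projecting onto $X$ does not increase its distance to any point of $X$.

Fix the algorithm's random seed. Consider a simulated run in which the $n$-th $y$-step is answered using $h_n$. In this run, the $n$-th query depends only on $i_1,\dots,i_{n-1}$, and the output depends only on $i_1,\dots,i_T$.

Each query satisfies $\|x+\mu y'\|\le R+\bar\mu G$. So this vector has norm greater than $\xi$ in at most $(R+\bar\mu G)^2/\xi^2$ copies of any block. Likewise, the output exceeds $\bar a/2$ in at most $4R^2/\bar a^2$ copies of block $T+1$. By a union bound, outside an event of probability at most
$$
\frac1D\Big(\frac{T^2(R+\bar\mu G)^2}{\xi^2}+\frac{4R^2}{\bar a^2}\Big),
$$
the $n$-th query satisfies the hypothesis of Lemma 7 for every $n$, and $\hat x_{T+1}\le\bar a/2$. The bracket does not depend on $D$, so we can choose $D$ to make this probability at most $1/10$.

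Outside that event, Lemma 7 and induction on $n$ show that the simulated run equals the real run. By Lemma 6, the output is then at distance at least $\bar a/2=\Delta/(16G)$ from every $\epsilon$-stationary point.

Averaging over the seed and the indices, some fixed choice of indices gives this conclusion with probability at least $9/10$ over the seed. By Lemma 5, that instance satisfies Assumption 1. ∎

### B.6. Proofs of Corollaries 1 and 2

For Corollary 1, the lower bound is Theorem 2 with $K_G=(\eta/2)^pK$. For the upper bound, $\chi$ is increasing, $\chi(\alpha_*(\eta))=\eta$ and $\alpha_*(\eta)<1/4$. So Theorem 1 applies to every $\alpha<\alpha_*(\eta)$, with $\nu$ independent of $K$.

For Corollary 2, the upper bound is Theorem 1 with $\alpha=\eta/5$ and $\nu=1/5$. For the lower bound, let $\eta'=\max\{\eta,1/\ln K\}$ and $G'=\epsilon/\eta'\le G$. An instance with radius $G'$ also satisfies Assumption 1 with radius $G$. For large $K$,
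$$
3\le\frac K{(2\ln K)^p}\le K_{G'}\le K,\qquad K^{1-\eta'}\ge\frac{K^{1-\eta}}e .
$$
Theorem 2 with radius $G'$ now gives the claim with $c_p=1/(100e\,2^p)$. If the floor in the claim is zero, there is nothing to prove. ∎
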